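# Units Matter! The Optimal Dependence on Slater's Parameter in Bandits with General Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandits with general constraints, a learner collects rewards while keeping $m$ cumulative signed costs small. Bernasconi, Castiglioni and Celli gave a best-of-both-worlds algorithm with regret $\widetilde O(\sqrt T/\rho^2)$, where $\rho$ is an unknown Slater parameter. Later work removed $\rho$ from the bound in several settings. We study guarantees that do not depend on the unit in which costs are measured, so that both $\rho$ and the violation are relative to the largest cost of the instance. For such guarantees, we show that the factor $\rho^{-2}$ is optimal. Consider four-armed bandits with expert advice revealed after each decision. An algorithm with regret and relative violation $B$ at $\rho=1$ must have regret $\Omega(\min\{T,T/(\rho^2B)\})-B$ at parameter $\rho$, however much it may violate the constraint there. We match this trade-off, up to logarithmic factors, on every problem with a square-root regret minimizer. Our algorithm handles both stochastic and adversarial inputs, and its primal algorithm need not be weakly adaptive or scale-free. Finally, for ordinary multi-armed bandits we show that the optimal exponent of $1/\rho$ is one.

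## 1 Introduction

A learner acts for $T$ rounds. In round $t$ it picks $x_t\in\mathcal X$, earns $f_t(x_t)\in[0,1]$, and pays a vector of costs $g_t(x_t)\in[-1,1]^m$. It seeks a large total reward while keeping each coordinate of $\sum_t g_t(x_t)$ from rising far above zero.

Bernasconi, Castiglioni and Celli [3] study this problem when some strategy has costs at most $-\sigma$, for an unknown margin $\sigma>0$. From a suitable primal algorithm with regret $R$, they obtain violation $\widetilde O(m^2R/\sigma)$ and regret $\widetilde O(m^2R/\sigma^2)$. The baseline is the best feasible strategy for stochastic inputs, and a $\sigma/(1+\sigma)$ fraction of the unconstrained optimum for adversarial inputs.

These guarantees depend on a choice of unit. Dividing every cost by $100$ leaves the feasible strategies unchanged, yet it multiplies the regret bound by $10^4$. This happens whenever costs are normalized by a cautious upper bound. The quantity that survives a change of unit is
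$$\rho=\sigma/G,$$
where $G$ is the largest absolute cost of the instance. We ask whether the guarantees of [3] can be obtained in terms of $\rho$, with the violation measured in units of $G$, and how far they can then be improved.

### 1.1 Technical Challenges

The square in the regret bound looks removable. In [3, Remark 6.4] it is attributed to a primal regret that grows quadratically with the range of the utilities. Moreover, when $G$ is known, the dependence on Slater's parameter disappears altogether (Section 5). A lower bound must therefore use a problem that is easy for every known range, but in which finding the range is expensive. We hide a large refund on one of many actions. A learner that knows the size of the refund can afford to search for it. A learner that must also do well when there is no refund cannot.

For an upper bound, both ways of misjudging $G$ are harmful. A low guess can lose reward without causing any violation, so the learner receives no warning. A high guess permits violations on the scale of the guess, which may be far above $G$.

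### 1.2 Contributions

First, we prove a lower bound that trades performance at $\rho=1$ against regret at small $\rho$ (Theorem 4.2). It uses one constraint and i.i.d. inputs.

Second, we match this trade-off by a reduction to ordinary regret minimization (Theorem 6.1). Suppose the primal algorithm has regret $\sqrt{dn}$ over $n$ rounds. Then we obtain violation $\widetilde O(G\sqrt{dT})$, stochastic regret $\widetilde O(\sqrt{dT}/\rho^2)$, and adversarial ratio $\rho/(1+\rho)$ with additive loss $\widetilde O(\sqrt{dT}/\rho)$. Since $\rho\ge\sigma$ and $G\le1$, these bounds strengthen those of [3]. Their dependence on $m$ is polylogarithmic.

For $K$ arms and expert advice revealed after each decision, we obtain the following rates, up to logarithmic factors and the trivial cap $T$ (Corollary 7.1).

| The learner is told | Optimal stochastic rate |
|---|---|
| the range $G$ | $\sqrt{KT}$ |
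| only a lower bound $\rho_0$ on $\rho$ | $\sqrt{KT}/\rho_0$ |
| neither | $\sqrt{KT}/\rho^2$ |

Third, we show that the exponent in the last row falls to one, and no lower, for multi-armed bandits and for advice seen before acting (Theorem 7.2).

Our lower bounds concern unit-free guarantees. They do not apply if the violation may scale with the a priori bound $1$. We leave open whether the adversarial additive term $\sqrt{dT}/\rho$ is optimal.

## 2 Related Work

**General constraints.** The closest work is [3]. For $K$ arms, Bernasconi, Castiglioni, Celli and Fusco [4] obtain $\widetilde O(\sqrt{KT})$ regret and violation with no dependence on Slater's parameter, assuming a safe pure action in the adversarial case. Sinha and Vaze [11] and Yu, Lee and Lee [12] dispense with Slater's condition in online convex optimization. These results measure the violation against an a priori bound on the costs. We know of no earlier lower bound of order $\sqrt T/\rho^2$.

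**Unknown range.** Without constraints, an unknown range does not change the minimax regret of multi-armed bandits [7, 6]. Hadiji and Stoltz [7] show that it does rule out logarithmic instance-dependent regret. We borrow their device of hiding a rare, large outcome. Section 7.2 uses clipping and forced exploration as in Chen and Zhang [6].

**Combining bandit algorithms.** Our trade-off resembles the Pareto frontier of Lattimore [8]. Our algorithm follows the corralling approach of Agarwal et al. [1], with a master that uses the bonus of EXP3.P [2]. Tightening constraints to reduce violation appears in Mahdavi, Jin and Yang [9]. Advice revealed after the decision is studied by Cesa-Bianchi et al. [5].

## 3 Preliminaries

The action set $\mathcal X$ is finite. An *input* is a triple $(f,g,z)$, where $f:\mathcal X\to[0,1]$, $g:\mathcal X\to[-1,1]^m$, and $z$ is a possibly empty signal. A *problem* is a known set of inputs. An *instance* is either a sequence of inputs fixed in advance (the adversarial setting) or a distribution from which inputs are drawn independently (the stochastic setting). After playing $x_t$, the learner sees $f_t(x_t)$, $g_t(x_t)$ and $z_t$. Let
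$$\mathrm{Rew}=\sum_{t=1}^Tf_t(x_t),\qquad V=\max_{i\in[m]}\sum_{t=1}^Tg_{t,i}(x_t).$$

Functions on $\mathcal X$ extend linearly to strategies $\xi\in\Delta(\mathcal X)$. A strategy is *$\epsilon$-safe* if $\mathbb E[g_{t,i}(\xi)]\le-\epsilon$ for all $t$ and $i$. The expectation is over the input, and is vacuous in the adversarial setting.

The *margin* $\sigma$ is the largest $\epsilon$ for which an $\epsilon$-safe strategy exists, and $\xi^\circ$ denotes a $\sigma$-safe strategy. The *range* $G$ is the least almost sure bound on all $|g_{t,i}(x)|$. We set $\rho=\sigma/G$.

We assume $\sigma\ge0$ and $G\ge1/T$. The second assumption only serves to keep the following grid finite:
$$J=\lfloor\log_2T\rfloor+1,\qquad \mathcal G=\{1,2^{-1},\dots,2^{-(J-1)}\}.$$
Let $\Gamma^*$ be the smallest element of $\mathcal G$ that is at least $G$. Then $G\le\Gamma^*<2G$.

### 3.1 Baselines

We use the baselines of [3], with $\rho$ in place of $\sigma$:
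$$\mathrm{Base}=\begin{cases}T\max\{\mathbb E f_1(\xi):\xi\text{ is }0\text{-safe}\}&\text{(stochastic)},\\[2pt] \frac{\rho}{1+\rho}\max_x\sum_tf_t(x)&\text{(adversarial)}.\end{cases}$$
The regret is $\mathrm{Reg}=\mathrm{Base}-\mathrm{Rew}$.

In both settings, some $0$-safe strategy $\xi^*$ has expected total reward at least $\mathrm{Base}$. In the adversarial setting, put weight $\rho/(1+\rho)$ on the best action and the rest on $\xi^\circ$. For $\theta\in[0,1]$,
$$\xi_\theta:=(1-\theta)\xi^*+\theta\xi^\circ\ \text{ is }\theta\sigma\text{-safe, and }\ f_t(\xi_\theta)\ge(1-\theta)f_t(\xi^*).\tag{1}$$

### 3.2 The Primal Algorithm

Fix $\delta\in(0,1)$. Let $\delta_0=\delta/(8T)$ and $\ell=\ln((m+1)/\delta_0)$. The notation $\widetilde O$ hides powers of $\ell$, and in Section 7 also powers of $\log|\mathcal X|$.

**Definition 3.1.** A problem has *complexity* $d\ge5\ell$ if, for each $n\le T$, there is a learner $\mathrm{Alg}_n$ with the following property. In each of $n$ rounds, an adaptive adversary chooses an input and weights $a_t\ge0$, $\lambda_t\in\mathbb R^m_{\ge0}$ such that $u_t=a_tf_t-\langle\lambda_t,g_t\rangle$ takes values in $[-1,1]$. The learner observes $u_t(x_t)$ and $z_t$. With probability at least $1-\delta_0$,
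$$\max_x\sum_{t=1}^n\big(u_t(x)-u_t(x_t)\big)\le\sqrt{dn}.$$

The bound then holds on all prefixes at once, because the adversary can switch to zero weights as soon as it fails.

**Example 3.2 (Expert advice).** The actions are experts. An input contains a map $z:\mathcal X\to[K]$ from experts to arms, and $f(x),g(x)$ depend only on $z(x)$. The advice is *late* if $z_t$ is revealed after $x_t$ is chosen, and *early* if it is revealed before.

For losses in $[0,1]$, EXP4-IX has regret $O(\sqrt{Kn}\,\log(|\mathcal X|/\delta_0))$ with probability $1-\delta_0$ against adaptive adversaries [10]. It samples an expert and needs the advice only for its update. Hence both problems have complexity $\widetilde O(K)$. Multi-armed bandits are the case in which $z$ is the identity.

## 4 On Unit-Free Guarantees

Instances with $\rho=1$ have the largest margin that their range allows. Our lower bound assumes good behavior only on these.

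**Definition 4.1.** An algorithm is *$B$-consistent* if, on every stochastic instance with $\rho=1$, it has $\mathrm{Reg}\le B$ and $V\le GB$ with probability at least $3/4$.

**Theorem 4.2 (Lower bound).** *Let $K\ge4$, $T\ge64$ and $K\le B\le T$. Consider late advice with $K$ arms, $50T$ experts and one constraint. For every $B$-consistent algorithm and every $\rho_0\in(0,1/2]$, there is a stochastic instance with $\rho\ge\rho_0$ on which, with probability at least $1/2$,*
$$\mathrm{Reg}\ \ge\ \min\left\{\frac T{12},\ \frac{(K-3)\,T}{2304\,\rho_0^2\,B}\right\}-\frac B2 .$$

No limit is placed on the violation in that instance. All proofs are in the Appendix. This one rests on the following family.

**Example 4.3 (A hidden refund).** Fix integers $N,M\ge1$ and a real $L\in[1,2M]$. Let $\Delta=L/(2M)$ and $\kappa=1/(L+1)$. The actions are $\mathsf a$, $\mathsf b$, and *tickets* $1,\dots,N$. In each round $s_t$ is uniform on $[M]$, and ticket $j$ is *drawn* if $j\equiv s_t\pmod M$. The learner sees $s_t$ after acting. Instance $P_0$ is as follows.

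| Action | Reward | Cost |
|---|---|---|
| $\mathsf a$ | $1$ | $\kappa$ |
| $\mathsf b$ | $0$ | $-\kappa$ |
| any ticket | $0$ | $-\kappa(1-\Delta)$ |

Instance $P_j$ is the same, except that the cost of ticket $j$ is lowered by $\kappa L$ whenever that ticket is drawn.

**Lemma 4.4.** *Instance $P_0$ has $\rho=1$, and each $P_j$ has $\rho\ge1/(L+1)$. If $LN\ge24B$, then every $B$-consistent algorithm has, on some $P_j$ and with probability at least $1/2$,*
$$\mathrm{Reg}\ge\frac{LT}{12M}-\frac B2 .$$

The lemma explains the square. With $L\approx1/\rho$, about $B/L$ tickets suffice to hide the refund. If one ticket is drawn per round, the problem has only four arms, and the refund is worth about $L/N\approx L^2/B$ per round.

**Remark 4.5.** The example also fits the feedback model of [3], which has no signal. Replace $f_t$ by $(1-1/T)f_t+s_t/(MT)$. The reward then reveals $s_t$, while $\mathrm{Rew}$ and $\mathrm{Base}$ each change by at most one.

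## 5 A Lagrangian Subroutine

We first treat a fixed guess $\Gamma$ of the range, with constraints tightened by $\epsilon\in[0,\Gamma]$. The subroutine is called only in some rounds, each time with a reward weight $w_t\in[0,1]$. Both the decision to call it and the weight are fixed without seeing the current input. Write $h_t=(g_t+\epsilon\mathbf 1)/\Gamma$.

**Algorithm 1: $\mathcal B_n(\Gamma,\epsilon)$, for at most $n$ calls.** Set $r=\sqrt{dn}$ and $\Lambda=1$. Each *stage* uses a fresh copy of $\mathrm{Alg}_n$ and a fresh copy of Hedge, tuned for $n$ rounds, on the points $0,e_1,\dots,e_m$. On each call:

1. Let $\mu_t$ be the mean of Hedge's distribution, and play the action $x_t$ of $\mathrm{Alg}_n$.
2. Give $\mathrm{Alg}_n$ the signal and the utility $\frac12\big(w_tf_t(x_t)/\Lambda-\langle\mu_t,g_t(x_t)\rangle/\Gamma\big)$.
3. Give Hedge the gain $\mu\mapsto\langle\mu,h_t(x_t)\rangle$.
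4. If some coordinate of the stage's sum of $h_t(x_t)$ has reached $12r$, double $\Lambda$ and start a new stage.

If $\Gamma<G$, costs outside $[-\Gamma,\Gamma]$ are clipped before use. The anytime version $\mathcal B(\Gamma,\epsilon)$ runs $\mathcal B_1,\mathcal B_2,\mathcal B_4,\dots$ in succession. Let $D=2500J^2d$.

**Lemma 5.1.** *Let $\Gamma\ge G$ and let $\xi$ be $\epsilon$-safe. Outside an event of conditional probability at most $2\delta_0$ for each stage, every prefix of the calls to $\mathcal B_n(\Gamma,\epsilon)$ satisfies*
$$\sum w_t\big(f_t(\xi)-f_t(x_t)\big)\le4r,\qquad \max_i\sum h_{t,i}(x_t)\le14Jr .$$
*Consequently, for every $s$, the first $s$ calls to $\mathcal B(\Gamma,\epsilon)$ satisfy*
$$\sum w_t\big(f_t(\xi)-f_t(x_t)\big)\le\sqrt{Ds},\qquad \max_i\sum g_{t,i}(x_t)\le\Gamma\sqrt{Ds}-\epsilon s.\tag{2}$$

This is a black-box form of the Slater-free guarantees in [4, 11, 12], and doubling $\Lambda$ plays the role of the exponential potential in [11]. We claim no novelty for it.

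## 6 General Guarantees

The cost bound in (2) never exceeds $\Gamma^2D/(4\epsilon)$. If we tighten each guess in proportion to $\Gamma^2$, all guesses can therefore be held to the same violation budget. A master algorithm can then compare them by reward alone. To set the budget we only need a number between $\sigma/2$ and $G$. Unlike the margin, such a number can be found at the start even for adversarial inputs.

**Algorithm 2.** The parameter is an integer $B\ge\sqrt{DT}$. Let $\beta=\sqrt{D/T}$. If $JB>T/2$, play arbitrarily.

*Phase 1.* For each $\Gamma\in\mathcal G$, run $\mathrm{Alg}_B$ for $B$ rounds on the utility $-g_{t,1}/\Gamma$, clipped to $[-1,1]$. Let $\widehat G$ be the largest absolute cost observed.

*Phase 2.* Let $\epsilon_\Gamma=\Gamma^2D/(4\widehat GB)$. The guesses with $\epsilon_\Gamma\le\Gamma$ are initially *active*; none is active if $\widehat G=0$. Each has $J$ copies of $\mathcal B(\Gamma,\epsilon_\Gamma)$, indexed by $j=0,\dots,J-1$. While the active set $A_t$ is nonempty:

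1. On $A_t$, define the distributions $q_t(\Gamma)\propto\exp\big(\frac\beta2\sum_{s<t}y_s(\Gamma)\big)$ and $p_t=(1-|A_t|\beta)q_t+\beta$. The sum runs over Phase 2.
2. Draw $\Gamma_t\sim p_t$. Call its copy $j=\lceil\log_2(1/p_t(\Gamma_t))\rceil$ with weight $2^{-j}/p_t(\Gamma_t)$.
3. For $\Gamma\in A_t$, set $y_t(\Gamma)=\big(f_t(x_t)\mathbf 1[\Gamma_t=\Gamma]+2\beta\big)/p_t(\Gamma)$.
4. Deactivate $\Gamma_t$ if the true costs of the called copy sum to more than $\widehat GB$ in some coordinate.

*Phase 3.* If no guess is active, go through $\mathcal G$ in increasing order. Run a fresh $\mathcal B(\Gamma,0)$ with weight one until its true costs sum to more than $\Gamma\sqrt{DT}$ in some coordinate.

**Theorem 6.1 (Upper bound).** *On a problem of complexity $d$, in both the stochastic and the adversarial setting, Algorithm 2 guarantees with probability at least $1-\delta$ that*
$$V\le8J^2GB,\qquad \mathrm{Reg}\le\frac{2D}{\rho^2B}\,\mathrm{Base}+20JB .$$
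*The violation bound also holds when $\rho=0$.*

We always have $\mathrm{Base}\le T$, and in the adversarial setting $\mathrm{Base}\le\rho T$. Taking $B=\lceil\sqrt{DT}\rceil$ gives the following.

**Corollary 6.2.** *Without knowing $G$, $\sigma$ or the setting, one algorithm has $V=\widetilde O(G\sqrt{dT})$. Its regret is $\widetilde O(\sqrt{dT}/\rho^2)$ for stochastic inputs and $\widetilde O(\sqrt{dT}/\rho)$ for adversarial inputs.*

## 7 Applications

### 7.1 Bandits with Late Advice

Here $d=\widetilde O(K)$, so Theorems 4.2 and 6.1 match along the whole trade-off.

**Corollary 7.1.** *Consider stochastic instances of the problem in Theorem 4.2, with $T\ge4000K$ and $\rho_0\le1/2$. Guarantees are required to hold with probability $3/4$.*

1. *If $G$ is known, then $\mathrm{Reg}$ and $V/G$ can both be $\widetilde O(\sqrt{KT})$, even for $\rho=0$.*
2. *If only $\rho\ge\rho_0$ is known, the best common bound on $\mathrm{Reg}$ and $V/G$ is $\widetilde\Theta(\min\{T,\sqrt{KT}/\rho_0\})$.*
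3. *For $\widetilde O(\sqrt{KT})$-consistent algorithms, the best regret bound over instances with $\rho\ge\rho_0$ is $\widetilde\Theta(\min\{T,\sqrt{KT}/\rho_0^2\})$, up to an additive $\widetilde O(\sqrt{KT})$. One algorithm attains it for all $\rho_0$.*

### 7.2 Multi-Armed and Contextual Bandits

Early advice is the contextual bandit problem with a finite policy class. The learner can now sample arms uniformly, which makes large costs easier to find.

**Theorem 7.2.** *For $K$-armed bandits, and for early advice with $K$ arms, an algorithm that knows neither $G$ nor $\sigma$ guarantees the following with probability $1-\delta$. Its violation is $\widetilde O(G\sqrt{KT})$, its adversarial regret is $\widetilde O(\sqrt{KT})$, and its stochastic regret is $\widetilde O(\sqrt{KT}/\rho)$.*

*Conversely, let $3\le K\le B\le T/25$. Every $B$-consistent algorithm for $K$-armed bandits has $\mathrm{Reg}\ge T/12-B/2$, with probability at least $1/2$, on some stochastic instance with $\rho\ge(K-2)/(25B)$.*

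For fixed $K$ and $B=\widetilde O(\sqrt T)$, regret is thus linear on an instance with $\rho=\widetilde\Omega(T^{-1/2})$. Hence $\rho^{-1}$ cannot be replaced by $\rho^{-a}$ for any $a<1$. In particular, the Slater-free guarantee of [4] has no unit-free analogue, even with three arms.

## A Omitted Proofs from Section 4

**Proof of Lemma 4.4.** In $P_0$ we have $G=\sigma=\kappa$ and $\mathrm{Base}=T/2$.

In $P_j$ the range is at most $\kappa(L+1)=1$, and ticket $j$ has mean cost $-\kappa(1-\Delta+L/M)=-\kappa(1+\Delta)$. Hence $\rho\ge1/(L+1)$. Mixing this ticket with $\mathsf a$, and using $\Delta\le1$, gives
$$\mathrm{Base}\ge\frac{1+\Delta}{2+\Delta}\,T\ge\frac T2+\frac{\Delta T}6.\tag{3}$$

**Step 1.** Run the algorithm on $P_0$, and let $n$ be the number of rounds in which it plays a ticket. On every sample path,
$$V/\kappa=2\,\mathrm{Rew}-T+\Delta n=\Delta n-2\,\mathrm{Reg}.$$
Let $E$ be the event that $\mathrm{Reg}\le B$ and $V\le\kappa B$. It has probability at least $3/4$. On $E$,
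$$n\le3B/\Delta,\qquad \mathrm{Rew}\le(T+B)/2.\tag{4}$$

**Step 2.** Say that a ticket is *hit* if it is played in a round in which it is drawn. The action is chosen before $s_t$ is seen, so each ticket play is a hit with conditional probability $1/M$. The expected number of hits among the first $\lfloor3B/\Delta\rfloor$ ticket plays is therefore at most $3B/(\Delta M)=6B/L$. On $E$ there are no other ticket plays. Hence
$$\sum_{j=1}^N\Pr\nolimits_{P_0}[E\text{ and ticket }j\text{ is hit}]\le6B/L .$$
For some $j$, the summand is at most $6B/(LN)\le1/4$. With probability at least $1/2$, the event $E$ holds and this ticket is never hit.

**Step 3.** Run the algorithm on $P_j$ with the same draws and the same internal randomness. The two runs coincide until ticket $j$ is hit. By (4), with probability at least $1/2$ the reward on $P_j$ is at most $(T+B)/2$. By (3), the regret is then at least $\Delta T/6-B/2=LT/(12M)-B/2$. ∎

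**Proof of Theorem 4.2.** Let $k=K-3$, and set
$$L=\min\Big\{\frac1{\rho_0}-1,\ \sqrt{48B/k}\Big\},\qquad M=\Big\lceil\frac{24B}{Lk}\Big\rceil,\qquad N=kM .$$
Then $L\ge1$ and $24B/(Lk)\ge L/2\ge1/2$. It follows that $L/2\le M\le48B/(Lk)$, that $LN\ge24B$, and that $N+2\le50T$. Every instance of Example 4.3 has $G\ge\kappa\ge1/(8\sqrt T)\ge1/T$.

Exactly $k$ tickets are drawn in each round. Give each of them its own arm, and use three further arms for $\mathsf a$, for $\mathsf b$, and for all undrawn tickets together. Surplus experts imitate $\mathsf b$. Rewards and costs are constant on each arm, and the advice is a function of $s_t$. So these are late-advice instances.

Lemma 4.4 gives an instance with $\rho\ge1/(L+1)\ge\rho_0$ on which, with probability at least $1/2$,
$$\mathrm{Reg}\ge\frac{L^2kT}{576B}-\frac B2 .$$
The theorem follows from $L^2\ge\min\{1/(4\rho_0^2),\,48B/k\}$. ∎

## B Proof of Lemma 5.1

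Fix a stage. For a prefix of it, let
$$S=\sum w_t\big(f_t(\xi)-f_t(x_t)\big),\qquad v=\max\Big\{0,\max_i\sum h_{t,i}(x_t)\Big\}.$$
Three inequalities hold on all prefixes of the stage.

First, the primal utilities lie in $[-1,1]$, and everything outside this copy of $\mathrm{Alg}_n$ acts as an adaptive adversary. With probability at least $1-\delta_0$,
$$S/\Lambda+\sum\langle\mu_t,h_t(x_t)-h_t(\xi)\rangle\le2r.\tag{5}$$

Second, Hedge has gains in $[-1,2]$, so its regret is at most $3\sqrt{n\ln(m+1)/2}\le r$. Thus
$$\sum\langle\mu_t,h_t(x_t)\rangle\ge v-r.\tag{6}$$

Third,
$$\sum\langle\mu_t,h_t(\xi)\rangle\le r.\tag{7}$$
In the adversarial setting each term of (7) is nonpositive. In the stochastic setting each term has nonpositive conditional mean and lies in a predictable interval of length two. By the maximal Azuma–Hoeffding inequality, (7) fails with probability at most $e^{-d/2}\le\delta_0$. This is the only use of the safety of $\xi$.

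Combining (5)–(7) gives
$$S\le\Lambda(4r-v).$$
A completed stage has $v\ge12r$, hence $S\le-8\Lambda r$. Any prefix of a stage has $S\le4\Lambda r$. If $\Lambda>1$, this is offset by the preceding stage, whose parameter was $\Lambda/2$. The total over any prefix of the calls is therefore at most $4r$.

Since $S\ge-n$, a completed stage has $\Lambda\le n/8$. So there are at most $J$ stages. Each has $v\le12r+2\le14r$, which proves the cost bound.

Finally, the first $s$ calls to $\mathcal B$ meet only blocks of length $n\le s$. The square roots of these lengths sum to at most $3.5\sqrt s$. Since $49J\sqrt{ds}\le\sqrt{Ds}$, we obtain (2). ∎

## C Proof of Theorem 6.1

We use a standard consequence of $e^x\le1+x+x^2$ for $x\le1$ and Markov's inequality. If $X_t\le1$ is an adapted sequence and $\mathbb E_t$ is the conditional expectation before step $t$, then with probability at least $1-e^{-\ell}$,
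$$\sum_tX_t\le\sum_t\mathbb E_t[X_t+X_t^2]+\ell.\tag{8}$$

If $JB>T/2$, both claims are trivial. Otherwise $J\beta\le1/2$. Also $p_t\ge\beta\ge2/T$, so the index $j$ in Phase 2 is at most $J-1$.

At most $T$ stages are ever used. We invoke Lemma 5.1 for those with guess $\Gamma^*$, together with five further events of failure probability at most $\delta_0$ each. The total failure probability is at most $(2T+5)\delta_0\le\delta$.

**Step 1: the violation.** Phase 1 contributes at most $JBG$.

In Phase 2, each of at most $J^2$ copies contributes at most $\widehat GB+G\le2GB$, by the deactivation rule.

In Phase 3, apply (2) with $\xi^\circ$ and $\epsilon=0$. The run with guess $\Gamma^*$ never ends, so this phase contributes at most
$$\sum_{\Gamma\le\Gamma^*}\big(\Gamma\sqrt{DT}+G\big)\le4GB+JG .$$
The three contributions sum to at most $8J^2GB$.

For the regret, let $\theta=2D/(\rho^2B)$. If $\theta>1$, the claim follows from $\mathrm{Reg}\le\mathrm{Base}$. We now assume $\theta\le1$.

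**Step 2: $\widehat G\ge\sigma/2$.** Consider the $B$ rounds of Phase 1 that use $\Gamma^*$. Compare the learner with $\xi^\circ$, using Hoeffding's inequality in the stochastic setting. This gives
$$\sum g_{t,1}(x_t)\le-\sigma B+2\Gamma^*\sqrt{dB}\le-\sigma B/2,$$
where the last step uses $\Gamma^*<2G$ and $\rho^2B\ge2D\ge64d$. Some observed cost is therefore at most $-\sigma/2$.

**Step 3: $\Gamma^*$ stays active.** By Step 2,
$$\epsilon_{\Gamma^*}\le\frac{2G^2D}{\sigma B}=\theta\sigma\le\Gamma^* .$$
So $\Gamma^*$ is initially active, and by (1) the strategy $\xi=\xi_\theta$ is $\epsilon_{\Gamma^*}$-safe. By (2), the cumulative cost of each of its copies is at most
$$\max_{s\ge0}\big(\Gamma^*\sqrt{Ds}-\epsilon_{\Gamma^*}s\big)=\frac{(\Gamma^*)^2D}{4\epsilon_{\Gamma^*}}=\widehat GB .$$
Hence $\Gamma^*$ is never deactivated, and Phase 2 lasts until round $T$. In Steps 4 and 5, sums over $t$ range over Phase 2.

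**Step 4: $\Gamma^*$ has a high score.** Write $\pi_t=p_t(\Gamma^*)$ and $Z_t=\mathbf 1[\Gamma_t=\Gamma^*]$. Let $I_j$ be the set of rounds in which copy $j$ of $\Gamma^*$ is called. On $I_j$ we have $1/\pi_t>2^{j-1}$. Multiplying the first bound in (2) by $2^j$ and applying AM–GM gives
$$\sum_{t\in I_j}\frac{f_t(\xi)-f_t(x_t)}{\pi_t}\le2^j\sqrt{D|I_j|}\le\beta4^{j-1}|I_j|+\frac D\beta\le\sum_{t\in I_j}\frac\beta{\pi_t^2}+\frac D\beta .$$
Sum over $j$, and set $U_t=Z_t(f_t(\xi)-\beta/\pi_t)/\pi_t$. Then
$$\sum_t\frac{Z_tf_t(x_t)}{\pi_t}\ge\sum_tU_t-\frac{JD}\beta .$$

Since $\pi_t\ge\beta$, we have $|\beta U_t|\le1$. Given the past and the current input, $U_t$ has mean $f_t(\xi)-\beta/\pi_t$ and second moment at most $1/\pi_t$. Apply (8) to $-\beta U_t$, taken to be zero whenever $\Gamma^*$ is inactive:
$$\sum_tU_t\ge\sum_tf_t(\xi)-\sum_t\frac{2\beta}{\pi_t}-\frac\ell\beta .$$
The bonus in $y_t$ cancels the middle term, so
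$$\sum_ty_t(\Gamma^*)\ge\sum_tf_t(\xi)-\frac{JD+\ell}\beta.\tag{9}$$

**Step 5: the master earns this score.** We have $0\le\frac\beta2y_t\le1$. Deactivation only lowers the total weight, so the usual potential argument for exponential weights gives
$$\sum_ty_t(\Gamma^*)\le\frac{2\ln J}\beta+\sum_t\langle q_t,y_t\rangle+\frac\beta2\sum_t\langle q_t,y_t^2\rangle .$$
Now $q_t\le(1+2J\beta)p_t\le2p_t$ and $\langle p_t,y_t\rangle\le f_t(x_t)+2J\beta\le2$. Therefore
$$\langle q_t,y_t\rangle\le f_t(x_t)+6J\beta,\qquad \frac\beta2\langle q_t,y_t^2\rangle\le\frac{2\beta}{p_t(\Gamma_t)}+4J\beta .$$
The variable $\beta/p_t(\Gamma_t)$ lies in $[0,1]$ and has conditional mean at most $J\beta$. By (8), its sum is at most $2J\beta T+\ell$. Hence
$$\sum_ty_t(\Gamma^*)\le\mathrm{Rew}+\frac{2\ln J}\beta+14J\beta T+2\ell.\tag{10}$$

**Step 6: conclusion.** We have $D/\beta=\beta T\le B$, $\ell+2\ln J\le D$ and $2\ell\le B$. So (9) and (10) show that the reward of $\xi$ in Phase 2 is at most $\mathrm{Rew}+17JB$. Its reward in Phase 1 is at most $JB$. By (1) and Hoeffding's inequality, its total reward is at least $(1-\theta)\mathrm{Base}-B$. Thus $\mathrm{Reg}\le\theta\,\mathrm{Base}+20JB$. ∎

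## D Omitted Proofs from Section 7

**Proof of Corollary 7.1.** For item 1, run $\mathcal B(G,0)$ and apply Lemma 5.1 with $\xi^*$, followed by Hoeffding's inequality.

For item 2, the upper bound is Theorem 6.1 with $B=\lceil\sqrt{DT}/\rho_0\rceil$. Conversely, suppose $B\le T$ bounds both quantities, and let $B'=\max\{B,K\}$. The algorithm is $B'$-consistent. Events of probability $3/4$ and $1/2$ must intersect, so Theorem 4.2 gives
$$\tfrac32B'\ge\min\Big\{\frac T{12},\ \frac{(K-3)T}{2304\rho_0^2B'}\Big\}.$$
Since $T\ge4000K$, this excludes $B'=K$. Solving for $B'=B$ gives the lower bound.

Item 3 combines Theorem 4.2 with Corollary 6.2. ∎

**Proof of Theorem 7.2.** For the lower bound, use Example 4.3 with $N=K-2$, $L=24B/N$ and $M=\lceil L/2\rceil\le L$, and withhold the signal. Then $L+1\le25B/N\le T$, and Lemma 4.4 gives the claim.

For the upper bound we may assume $K\le T$. Take $d=\widetilde O(K)$ with $d\ge4K\ell^2$, and let $r=\sqrt{dT}\ge2\ell\sqrt{KT}$.

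*The algorithm.* Run one epoch for each $\Gamma\in\mathcal G$, in increasing order. In each round, *probe* with probability $\sqrt{K/T}$: choose uniformly among the recommended arms, and follow an expert who recommends that arm. Otherwise call the epoch's copy of $\mathcal B_T(\Gamma,0)$ with weight one, on costs clipped to $[-\Gamma,\Gamma]$. Clipped inputs belong to the same problem. End the epoch when an observed cost exceeds $\Gamma$ in absolute value, or when the clipped costs of the copy sum to more than $14J\Gamma r$ in some coordinate.

*Violation.* By Lemma 5.1, the epoch with guess $\Gamma^*$ never ends. By (8), there are at most $2\sqrt{KT}+\ell$ probes. The costs that are played equal their clipped values, except possibly in the last round of an epoch. Hence $V=\widetilde O(Gr)$.

*Regret.* Call a round *wild* if some action has a cost exceeding the current $\Gamma$ in absolute value. A wild round ends the epoch with conditional probability at least $1/\sqrt{KT}$.

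In the adversarial setting, an epoch therefore has at most $\lceil\ell\sqrt{KT}\rceil\le r$ wild rounds, with probability at least $1-\delta_0$. Take $\xi=\xi^*$ in (7), with clipped costs. Wild rounds contribute at most one each, and all other rounds contribute at most zero. So (7) holds, and the proof of Lemma 5.1 bounds the copy's regret against $\xi^*$ by $4r$.

In the stochastic setting, assume $\rho>0$ and let $\pi$ be the probability that a round of this epoch is wild. If $\pi=0$, Lemma 5.1 applies directly with $\xi^*$. Otherwise the epoch lasts at most $r/\pi$ rounds, with probability at least $1-\delta_0$. There are two cases.

- If $\pi>\rho$, the epoch loses at most $r/\rho$ against $\xi^*$.
- If $\pi\le\rho$, let $\theta=\pi/\rho$. Clipping raises mean costs by at most $G\pi=\theta\sigma$, so $\xi_\theta$ is $0$-safe for the clipped costs. By Lemma 5.1 and (1), the copy loses at most $4r+\theta r/\pi=4r+r/\rho$ against $\xi^*$.

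Sum over at most $J$ epochs and add the probes. In the stochastic setting, also apply Hoeffding's inequality to $\sum_tf_t(\xi^*)$. This gives both regret bounds. The total failure probability is at most $(2T+J+2)\delta_0\le\delta$. ∎
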